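# The Approximability of Mapping Network States from Connectivity Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close can an efficient algorithm come to the shortest description of a damaged network, given a sample of the customers that still have service? Rodríguez et al. formalized this question as NetPathState and stated that it is hard to approximate within $\Omega(\sqrt{\log\log n})$ on $n$-node networks. We prove that it is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$, even on planar networks with two supply nodes. The exponent is optimal for fixed sampling rates below one. With a single supply node, we rule out the ratio $C\log n$ for every constant $C$ unless P = NP, and give an $O(\log^2 n)$-approximation. The single-supply bound multiplies the hardness of Set Cover by that of Min-UnCut. It also improves the logarithmic lower bounds for Steiner multicut and connectivity-preserving edge cut.

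## I. Introduction

**Motivation.** After an earthquake, a utility operator knows of a few broken lines and of some customers who are still supplied. Rodríguez et al. [1] infer the remaining failures by minimizing a Minimum Description Length (MDL) cost. They call this problem NetPathState and give a greedy heuristic for it. Their main theoretical statement, Lemma 1 of [1], is an $\Omega(\sqrt{\log\log n})$ lower bound on its approximability.

**Why revisit this bound?** It leaves open whether a logarithmic ratio is achievable, and [1] proves no upper bound. Its proof sketch also needs replacing. The sketch ties all sources of a multicut instance to one supply node, which turns the instance into an ordinary minimum cut problem. Moreover, the multicut bound it invokes [2] assumes a quantitative form of the Unique Games Conjecture.

The closest proved bound we know is $c\log n$, for *some* constant $c>0$, for connectivity-preserving edge cut [3]. That problem is essentially NetPathState with one supply node and fully observed service.

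**Contributions.** We prove the following.

1. *The optimal exponent.* NetPathState is NP-hard to approximate within $n^{1-\varepsilon}$, and it has an $O(n)$-approximation for fixed sampling rates below one (Theorem 1).
2. *Superlogarithmic hardness for one supply node.* In the setting of the reduction in [1], there is no $O(\log n)$-approximation unless P = NP (Theorem 2). The same holds for two well-studied cut problems (Corollary 1). This part uses a Turing reduction and the recent hardness theorem for Min-UnCut [8].
3. *An algorithm.* If any supply node can serve any demand node, there is an $O(\log^2 n)$-approximation for the full MDL cost (Theorem 3). It extends a method of Duan [4].

## II. Preliminaries

### A. Context and Setup

We use Problem 1 of [1], without the hop limit added in that paper's experiments. The network is an undirected graph $G=(V,E)$ with $n$ nodes, divided into supply nodes $V_S$, demand nodes $V_D$ and transshipment nodes. A relation specifies which supply nodes can serve which demand nodes. For a failure set $I\subseteq E$, the *serviced set* $\mathcal S(I)$ consists of the demand nodes connected in $G-I$ to a related supply node.

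The input includes probes $Q_c\subseteq V_D$ and $Q_I\subseteq E$, with sampling rates $\gamma_c\in(0,1]$ and $\gamma_I\in(0,1)$. The set $I$ is *feasible* if $Q_I\subseteq I$ and $Q_c\subseteq\mathcal S(I)$. All probabilities are rational, $\log$ has base 2, and $0\cdot\infty=0$.

### B. Failure Model and MDL Cost

Scenario $o$ has probability $p(o)>0$. In it, each edge $e$ fails independently with probability $F(e|o)\in(0,1)$. Put

$$\mathcal M(o,I)=\log\frac1{p(o)}+\sum_{e\in I}\log\frac1{F(e|o)}+\sum_{e\notin I}\log\frac1{1-F(e|o)},$$

$$A_\gamma(x,q)=q\log\frac1\gamma+(x-q)\log\frac1{1-\gamma}.$$

With $A_I=A_{\gamma_I}(|I|,|Q_I|)$ and $A_c=A_{\gamma_c}(|\mathcal S(I)|,|Q_c|)$, the cost in [1] is

$$\mathcal L(o,I)=\mathcal M(o,I)+2A_I-\log\binom{|I|}{|Q_I|}+2A_c-\log\binom{|\mathcal S(I)|}{|Q_c|}.$$

**Problem 1 (NetPathState).** *Find a scenario $o$ and a feasible set $I$ minimizing $\mathcal L(o,I)$.*

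An instance is *uniform* if it has one scenario, $Q_I=\emptyset$, and all edges have the same failure probability $F\le 1/(2|E|)$. Our lower bounds hold on uniform instances.

### C. Results Used

**Fact 1** [5]. Given a planar graph and disjoint nonempty node sets $T_1,T_2$, it is NP-hard to decide whether there are disjoint connected node sets $X_1\supseteq T_1$ and $X_2\supseteq T_2$.

**Fact 2** ([6], [7], applied to a padded formula). There is a constant $c_0>0$ with the following property. Given a 3CNF formula $\varphi$ and an integer $P\ge|\varphi|$, one can compute in time $P^{O(1)}$ a Set Cover instance $\Sigma$ and an integer $\kappa\ge1$. The minimum cover size $\operatorname{cov}(\Sigma)$ is at most $\kappa$ if $\varphi$ is satisfiable, and is finite but greater than $c_0\kappa\log P$ otherwise.

**Fact 3** ([8], main theorem). Let $\operatorname{uncut}(B)$ be the least number of monochromatic edges in a 2-coloring of a graph $B$. For every fixed integer $\rho\ge2$, a polynomial-time algorithm maps $\varphi$ to a simple graph $B$ and an integer $K\ge1$. If $\varphi$ is satisfiable then $\operatorname{uncut}(B)\le K$, and otherwise $\operatorname{uncut}(B)>\rho K$.

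**Fact 4** [9]. In deterministic time polynomial in $km/\eta$, one can construct a subset of $[k]^m$ that meets every box $R_1\times\dots\times R_m$ having at least $\eta k^m$ points.

**Fact 5** [10]. Every set of $x\ge1$ points in the hypercube $\{0,1\}^\ell$ has at least $x(\ell-\log x)$ boundary edges.

**Fact 6** ([11]; see also [4, Theorem 7]). For an $n$-node graph $H$ with nonnegative edge weights, one can compute in polynomial time a list of trees whose leaves are the nodes of $H$, with the following property. Give each tree edge the weight in $H$ of the cut it induces on the leaves. For every node set $X$, some tree has an edge set that separates $X$ from the other leaves and weighs $O(\log n)$ times the cut of $X$ in $H$.

**Fact 7** [12]. Steiner tree with nonnegative node and edge weights and $k\ge2$ terminals has a polynomial-time $O(\log k)$-approximation.

## III. Hardness and Algorithms

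### A. A Linear Form of the Cost

We first remove the binomial coefficients. Let $\Lambda(o,I)=\mathcal M(o,I)+A_I+A_c$.

**Lemma 1.** *Every feasible solution satisfies $\Lambda\le\mathcal L\le2\Lambda$.*

*Proof.* Since $\binom xq\gamma^q(1-\gamma)^{x-q}\le1$, we have $0\le\log\binom xq\le A_\gamma(x,q)$. Also $\mathcal M\ge0$. ∎

Write $\lambda=\log\frac1{1-\gamma_c}\in(0,\infty]$ and $\mu=\log\frac1{\gamma_c}$. On a uniform instance,

$$\Lambda(I)=a|I|+\lambda|\mathcal S(I)\setminus Q_c|+\mu|Q_c|+\theta(I),\tag{1}$$

where $a=\log\frac1{F(1-\gamma_I)}\ge1$. The term $\theta(I)$ is the cost of the surviving edges, and $0\le\theta(I)\le2F|E|\le1$.

For a general instance, fix $o$. An edge $e\notin Q_I$ contributes $a_e=\log\frac1{F(e|o)(1-\gamma_I)}$ to $\Lambda$ if it fails, and $b_e=\log\frac1{1-F(e|o)}$ otherwise. Note that $\max(a_e,b_e)\ge1$. Call $e$ *sturdy* if $a_e>b_e$ and *fragile* otherwise. Let $E^+$ and $E^-$ be these two classes, and let $w_e=|a_e-b_e|$. For feasible $I$,

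$$\Lambda(o,I)=\beta_o+w(I\cap E^+)+w(E^-\setminus I)+\lambda|\mathcal S(I)\setminus Q_c|,\tag{2}$$

where $\beta_o\ge\mu|Q_c|$ does not depend on $I$.

The finite coefficients are logarithms of rationals. Our algorithms replace them by rationals within a factor of 2. This costs only a constant factor, which we suppress below.

### B. Two Supply Nodes

**Theorem 1.** *Fix the sampling rates and $\varepsilon\in(0,1)$.*

*(a) NetPathState is NP-hard to approximate within $n^{1-\varepsilon}$, even on uniform planar instances with two supply nodes.*

*(b) If $\gamma_c<1$, NetPathState has a polynomial-time $O(n)$-approximation on all instances.*

*Proof.* (a) Take an instance $(H,T_1,T_2)$ of Fact 1. Let $\sigma=|V(H)|+|E(H)|$ and $M=\sigma^{\lceil2/\varepsilon\rceil}$.

Choose supply nodes $s_1\in T_1$ and $s_2\in T_2$. Each node of $T_i\setminus\{s_i\}$ is a probed demand node related only to $s_i$. The other nodes of $H$ are transshipment nodes. Attach $M$ leaves to $s_2$, and make them unprobed demand nodes related only to $s_1$. Set $F=1/(4M)$. The instance is planar and uniform, and $n\le2M$.

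Suppose $X_1$ and $X_2$ exist. Fail every edge of $H$ that lies inside neither set. Then $\mathcal S(I)=Q_c$, so (1) and Lemma 1 give $\mathcal L=O(\sigma\log M)$.

Suppose they do not exist, and let $I$ be feasible. The components of $s_1$ and $s_2$ in $H-I$ contain $T_1$ and $T_2$ respectively, so they must coincide. Hence every leaf is serviced or has a failed edge, and $\mathcal L\ge\min(1,\lambda)M$.

The ratio between the two cases is $\Omega(M^{1-\varepsilon/2}/\log M)$. This exceeds $n^{1-\varepsilon}$ for large $\sigma$.

(b) For each scenario, give sturdy edges length 0 and fragile edges length $w_e$. For each $q\in Q_c$, find a shortest path in $G-Q_I$ from $q$ to a related supply node. If there is none, the instance is infeasible. Let $J$ be the set of fragile edges on these paths, and put $\hat I=Q_I\cup(E^-\setminus J)$. This set is feasible. Return the cheapest pair $(o,\hat I)$.

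Let $(o,I^*)$ minimize $\Lambda$, with value $\Lambda^*$. In this scenario each chosen path has length at most $w(E^-\setminus I^*)\le\Lambda^*$. By (2),

$$\Lambda(o,\hat I)\le(n+1)\Lambda^*+\lambda n.$$

If $Q_c\ne\emptyset$, then $\Lambda^*\ge\mu>0$. If $Q_c=\emptyset$, then $J=\emptyset$, so either $I^*=\hat I$ or some edge contributes $\max(a_e,b_e)\ge1$ to $\Lambda^*$. In every case $\Lambda(o,\hat I)=O(n)\Lambda^*$, and Lemma 1 finishes the proof. ∎

### C. One Supply Node

The preceding reduction needs two supply nodes to be kept apart. We now allow only one, related to all demand nodes.

**Theorem 2.** *Fix the sampling rates and any constant $C$. Unless P = NP, NetPathState has no polynomial-time $C\log n$-approximation, even on uniform instances with one supply node.*

The proof passes through the following problem.

**Problem 2 (GroupCut).** *We are given a graph on $W\cup\{t\}$ with nonnegative integer edge weights, and a list of nonempty groups $g_1,\dots,g_k\subseteq W$, with repetitions allowed. For $X\subseteq W$, let $f(X)$ be the weight of the edges leaving $X$, and let $\operatorname{hit}(X)$ be the fraction of listed groups that $X$ meets. Minimize $f(X)$ subject to $\operatorname{hit}(X)=1$.*

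The *size* of an instance is $|W|+\sum_i|g_i|$ plus the total edge weight.

Lemma 2 reduces GroupCut to NetPathState, and Lemma 3 multiplies a GroupCut instance by a Set Cover instance. A cheap solution of the product either certifies a small cover or contains a set with small ratio $f/\operatorname{hit}$. Lemmas 4 and 5 show that finding such sets repeatedly certifies a small Min-UnCut value.

**Lemma 2.** *Let $\sigma$ exceed a constant depending only on the sampling rates, and let $\Gamma$ be a GroupCut instance of size at most $\sigma$. In time $\sigma^{O(1)}$ one can build a uniform one-supply instance with at most $\sigma^4$ nodes. Any $\alpha$-approximate solution of it yields, in polynomial time, a feasible $X$ for $\Gamma$ with $f(X)\le2\alpha(\operatorname{OPT}(\Gamma)+2)$.*

*Proof.* Make $W\cup\{t\}$ transshipment nodes, and build the rest as follows.

- Join a supply node $s$ to all of $W$. For each $i$, join a probed demand node $q_i$ to all of $g_i$. Call these edges *links*. There are at most $\sigma$ of them.
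- Replace each edge of $\Gamma$ of weight $c$ by $c\sigma$ paths of length two through new transshipment nodes.
- Attach $\sigma^3$ unprobed demand leaves to $t$.

There are at most $\sigma+2\sigma^2+\sigma^3\le\sigma^4/2$ edges. Set $F=\sigma^{-4}$. Then $a=4\log\sigma+O(1)$, so $\mu+1\le a\le\lambda\sigma$ for large $\sigma$.

Let $X^*$ be optimal for $\Gamma$. Fail all links with an end in $W\setminus X^*$. On each path replacing an edge that leaves $X^*$, fail the edge incident to $X^*$. Every $q_i$ remains serviced through $X^*\cap g_i$, and $t$ is cut off from $s$. By (1), this solution has

$$\Lambda\le a\sigma(f(X^*)+1)+\mu\sigma+1\le a\sigma(f(X^*)+2).$$

Conversely, let $I$ be feasible. We find a feasible $X$ with $a\sigma f(X)\le\Lambda(I)$.

- If $t$ is not reachable from $s$ in $G-I$, let $X$ be the reachable part of $W$. It meets every group because every $q_i$ is serviced. Every path replacing an edge that leaves $X$ contains a failure, so $|I|\ge\sigma f(X)$.
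- If $t$ is reachable, take $X=W$. Each leaf is serviced or has a failed edge, so $\Lambda(I)\ge\sigma^3\min(a,\lambda)\ge a\sigma^2\ge a\sigma f(W)$.

Lemma 1 now gives the claim. ∎

**Lemma 3.** *Let $\Gamma$ be a GroupCut instance, and let $\Sigma$ consist of sets $U_1,\dots,U_m$ with union $U$. In time polynomial in their sizes, one can build a GroupCut instance $\Gamma\otimes\Sigma$ of polynomial size with these properties.*

*(i) $\operatorname{OPT}(\Gamma\otimes\Sigma)\le\operatorname{OPT}(\Gamma)\operatorname{cov}(\Sigma)$.*

*(ii) Every feasible solution $X$ splits into sets $X_1,\dots,X_m\subseteq W$ such that*

$$f(X)=\sum_jf(X_j),\qquad \operatorname{cov}(\Sigma)\le2\sum_j\operatorname{hit}(X_j),$$

*where the right-hand sides are evaluated in $\Gamma$.*

*Proof.* Take $m$ copies of the graph of $\Gamma$, disjoint except that they share $t$. Let $\mathcal H\subseteq[k]^m$ be the set from Fact 4 with $\eta=1/(2|U|)$. For each $u\in U$ and $h\in\mathcal H$, create the group

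$$g_{u,h}=\bigcup_{j:\,u\in U_j}g_{h_j}\times\{j\}.$$

For (i), place an optimal solution of $\Gamma$ in each copy indexed by a minimum cover.

For (ii), let $X_j$ be the part of $X$ in copy $j$, and put $p_j=\operatorname{hit}(X_j)$. The copies share only $t$, so the costs add.

Fix $u\in U$. Let $R_j=\{i:g_i\cap X_j=\emptyset\}$ if $u\in U_j$, and $R_j=[k]$ otherwise. If some $h\in\mathcal H$ lay in $R_1\times\dots\times R_m$, then $X$ would miss $g_{u,h}$. Hence

$$\prod_{j:\,u\in U_j}(1-p_j)<\frac1{2|U|}.$$

Now select each $U_j$ independently with probability $p_j$. By a union bound, the selection covers $U$ with probability at least $1/2$. Its expected size $\sum_jp_j$ is therefore at least $\operatorname{cov}(\Sigma)/2$. ∎

We next encode Min-UnCut. Let $B$ be a simple graph on a set $N$ of $\nu\ge2$ nodes. Its *double cover* has node set $D=N\times\{0,1\}$. For each edge $uv$ of $B$, it has the two edges $(u,0)(v,1)$ and $(u,1)(v,0)$.

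For $Y\subseteq D$, let $\partial(Y)$ count the edges leaving $Y$. We say that $Y$ *colors* $v$ with $b$ if it contains $(v,b)$ but not $(v,1-b)$. Let $\operatorname{col}(Y)$ be the set of nodes that $Y$ colors. An optimal 2-coloring of $B$ gives a set $Y^*$ with $\operatorname{col}(Y^*)=N$ and $\partial(Y^*)=2\operatorname{uncut}(B)$.

Fix integers $r\ge2$ and $1\le K\le\nu^2$, and put $\ell=2\lceil\log r\rceil$. Given weights $\pi:N\to\{0,\dots,\nu\}$ with total $\Pi>0$, call $Y$ *good for $\pi$* if

$$\Pi\,\partial(Y)<rK\,\pi(\operatorname{col}(Y)).$$

**Lemma 4.** *Let $Z=3\ell K\Pi^\ell$. In time $\nu^{O(\ell)}$ one can build a GroupCut instance $\Gamma_\pi$ of size $\nu^{O(\ell)}$ with these properties.*

*(i) If $\operatorname{uncut}(B)\le K$, then $\operatorname{OPT}(\Gamma_\pi)\le Z$.*

*(ii) From any $X$ with $f(X)<\frac r6Z\operatorname{hit}(X)$, one can extract a good set for $\pi$ in time $\nu^{O(\ell)}$.*

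*Proof.* Let $W=D^\ell$. For $\mathbf v\in N^\ell$, put $\pi(\mathbf v)=\prod_j\pi(v_j)$. The *cube* of $\mathbf v$ consists of the $2^\ell$ points $((v_1,b_1),\dots,(v_\ell,b_\ell))$. List this cube $\pi(\mathbf v)$ times as a group, so that there are $\Pi^\ell$ groups in all. Join each of its points to $t$ by an edge of weight $\ell K\pi(\mathbf v)$.

A *line* $L$ is a copy of $D$ obtained by fixing the coordinates $(v_j,b_j)$ for all $j$ except one index $i$. Put $\omega_L=\prod_{j\ne i}\pi(v_j)$. On each line, place a copy of the double cover with all edges of weight $\Pi\omega_L$. This completes the instance, whose size is $\nu^{O(\ell)}$.

(i) Take $X=(Y^*)^\ell$. It has exactly one point in each cube, so it is feasible and its edges to $t$ weigh $\ell K\Pi^\ell$. Each line meeting $X$ meets it in a copy of $Y^*$, and these lines satisfy $\sum_L\omega_L=\ell\Pi^{\ell-1}$. The line edges leaving $X$ thus weigh at most $2\ell K\Pi^\ell$.

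(ii) Let $X_L\subseteq D$ be the intersection of $X$ with the line $L$. We show that some $X_L$ is good, so it suffices to test them all. Suppose none is. Then the line edges leaving $X$ weigh

$$\sum_L\omega_L\Pi\,\partial(X_L)\ \ge\ rK\sum_L\omega_L\,\pi(\operatorname{col}(X_L))\ =\ rK\sum_{\mathbf v}\pi(\mathbf v)\,e_{\mathbf v}.$$

Here $e_{\mathbf v}$ counts the pairs of points in the cube of $\mathbf v$ that differ in one bit and have exactly one member in $X$. For the equality, note that a line $L$ and a node $v\in\operatorname{col}(X_L)$ specify exactly one such pair, and conversely. The cube of this pair has $\pi(\mathbf v)=\omega_L\pi(v)$.

Let $x_{\mathbf v}$ be the number of points of $X$ in the cube of $\mathbf v$. Adding the edges to $t$ gives

$$f(X)\ge K\sum_{\mathbf v}\pi(\mathbf v)\,(r e_{\mathbf v}+\ell x_{\mathbf v}).$$

If $1\le x_{\mathbf v}\le2^{\ell/2}$, then Fact 5 gives $e_{\mathbf v}\ge\ell/2$. If $x_{\mathbf v}>2^{\ell/2}$, then $x_{\mathbf v}>r$. So the bracket is at least $r\ell/2$ for every cube that $X$ meets. Hence

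$$f(X)\ge\tfrac12r\ell K\Pi^\ell\operatorname{hit}(X)=\tfrac r6Z\operatorname{hit}(X),$$

a contradiction. ∎

A good set may color only a few nodes. We combine many of them by multiplicative reweighting, followed by rounding in the style of Kleinberg and Tardos [13].

**Lemma 5.** *Start with $\pi\equiv\nu$. In each round, take a good set $Y$ for the current $\pi$, and replace $\pi(v)$ by $\lfloor\pi(v)/2\rfloor$ for all $v\in\operatorname{col}(Y)$. There are at most $\nu^2$ rounds. If the process reaches $\Pi=0$, then $\operatorname{uncut}(B)\le6rK$.*

*Proof.* Suppose round $i$ uses $Y_i$ and lowers the total from $\Pi_i$ by the integer $\Delta_i$. Then $\Delta_i\ge\pi(\operatorname{col}(Y_i))/2>0$, with $\pi$ taken before the update. Since $\Pi_1=\nu^2$, there are at most $\nu^2$ rounds. With $\tau=\lfloor\log\nu\rfloor+1$, comparison with the harmonic series gives

$$\sum_i\partial(Y_i)\le2rK\sum_i\frac{\Delta_i}{\Pi_i}\le2rK(1+\ln\nu^2)\le6rK\tau.$$

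If $\Pi$ reaches 0, every node is colored in at least $\tau$ rounds. Order the rounds uniformly at random, and give each node its color in the first set that colors it.

Consider an edge $uv$. The first set $Y_i$ that colors $u$ or $v$ is uniform among at least $\tau$ candidates. Suppose neither of the two double-cover edges of $uv$ leaves $Y_i$. Then $Y_i$ colors both $u$ and $v$, with opposite colors, and both keep these colors. So $uv$ is monochromatic with probability at most $1/\tau$ times its contribution to $\sum_i\partial(Y_i)$. Summing over the edges, the expected number of monochromatic edges is at most $6rK$. ∎

*Proof of Theorem 2.* We use a $C\log n$-approximation to decide whether a 3CNF formula $\varphi$ is satisfiable. The constant $r$ is chosen below.

Apply Fact 3 with $\rho=6r$ to obtain $(B,K)$. By adding isolated nodes and replacing $K$ with $\min(K,\nu^2)$, we may assume that $\nu\ge\max(2,|\varphi|)$ and $K\le\nu^2$. Let $P=\nu^{\Theta(\ell)}$ exceed $|\varphi|$, the constant in Lemma 2, and the size of every $\Gamma_\pi$. Apply Fact 2 to the same formula with this $P$, obtaining $(\Sigma,\kappa)$.

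Every instance $\Gamma_\pi\otimes\Sigma$ has size at most $P^{c_1}$, where $c_1\ge1$ is an absolute constant. Lemma 2 turns it into a network with at most $P^{4c_1}$ nodes, on which our algorithm has ratio at most $\alpha=4c_1C\log P$. Neither $c_0$ nor $c_1$ depends on $r$. We may therefore fix an integer $r\ge\max(2,288c_1C/c_0)$, which gives

$$\alpha\le\frac{c_0}{72}\,r\log P.\tag{3}$$

Start with $\pi\equiv\nu$ and repeat the following steps.

1. Use the approximation algorithm and Lemma 2 to find a feasible solution $(X_1,\dots,X_m)$ of $\Gamma_\pi\otimes\Sigma$.
2. If $2\sum_j\operatorname{hit}(X_j)\le c_0\kappa\log P$, accept.
3. If no $j$ satisfies $f(X_j)<\frac r6Z\operatorname{hit}(X_j)$, reject.
4. Extract a good set by Lemma 4, and update $\pi$ as in Lemma 5. If $\Pi=0$, accept.

There are at most $\nu^2$ rounds. Each takes polynomial time, since $r$ is constant.

Acceptance in step 2 implies $\operatorname{cov}(\Sigma)\le c_0\kappa\log P$, by Lemma 3. Acceptance in step 4 implies $\operatorname{uncut}(B)\le6rK$, by Lemma 5. In either case $\varphi$ is satisfiable, by Fact 2 or Fact 3.

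Conversely, suppose $\varphi$ is satisfiable. In every round, Lemmas 3 and 4 give $\operatorname{OPT}(\Gamma_\pi\otimes\Sigma)\le\kappa Z$. If step 2 does not accept, then Lemma 2 and (3) give

$$\sum_jf(X_j)\le2\alpha(\kappa Z+2)\le6\alpha\kappa Z\le\frac{c_0}{12}\,r\kappa Z\log P<\frac r6Z\sum_j\operatorname{hit}(X_j).$$

Thus step 3 never rejects, and the procedure accepts. ∎

The argument applies to two other cut problems. In *Steiner multicut*, we delete edges of least total weight so that none of $g$ given node sets lies within one component. In *connectivity-preserving edge cut*, we delete edges of least total weight so that a given terminal set stays connected but is separated from a node $t$.

**Corollary 1.** *Unless P = NP, undirected Steiner multicut has no polynomial-time $O(\log(n+g))$-approximation, and undirected connectivity-preserving edge cut has no polynomial-time $O(\log n)$-approximation.*

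*Proof.* We show that either algorithm can replace NetPathState in step 1 above.

For Steiner multicut, use the node sets $g_i\cup\{t\}$. The edges leaving a feasible $X$ form a solution. Conversely, given a solution, the complement of the component of $t$ is a feasible $X$ of no greater cost.

For the second problem, use the network of Lemma 2 with unit weights and terminals $s,q_1,\dots,q_k$. That proof exhibits a solution with at most $\sigma(\operatorname{OPT}(\Gamma)+1)$ edges. It also converts any solution $I$ into a feasible $X$ with $\sigma f(X)\le|I|$. ∎

**Note:** The reduction needs only (3), so it also transfers stronger gaps. Suppose Fact 3 holds with $\rho=(\log\nu)^b$ for some $b>0$, under a quasi-polynomial reduction with $\nu\ge|\varphi|$. Taking $r=\lfloor\rho/6\rfloor$ gives $\log P=\Theta(\log\nu\log\log\nu)$. The proof then excludes the ratio $(\log n)^{1+b-\varepsilon}$ unless NP has quasi-polynomial algorithms.

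### D. Algorithm for Interchangeable Supply Nodes

**Theorem 3.** *If every supply node is related to every demand node, NetPathState has a polynomial-time $O(\log n\cdot\log(|Q_c|+2))$-approximation. The scenarios, failure probabilities and sampling rates may all be part of the input.*

Merge the supply nodes into one node $s$, keeping loops and parallel edges. This does not change any serviced set. Let $W$ be the resulting node set, excluding the unprobed demand nodes if $\gamma_c=1$.

Fix a scenario. For $X\subseteq W$, let $\delta^+(X)$ be the set of sturdy edges leaving $X$, and put

$$f(X)=w(\delta^+(X))+\lambda\,|X\cap(V_D\setminus Q_c)|.$$

This is the cut function of a graph $H$ on $W\cup\{t\}$. To form $H$, keep the sturdy edges, identify all nodes outside $W$ with a new node $t$, and join each unprobed demand node in $W$ to $t$ with weight $\lambda$.

> **Algorithm 1.** For each scenario $o$:
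>
> 1. Compute the trees of Fact 6 for $H$. For each tree edge, let $Y$ be the set of leaves on the side without $t$. Call each component of $H[Y]$ a *cluster*.
> 2. Form an auxiliary graph with a node of weight $f(R)$ for each cluster $R$. Join two clusters at cost 0 if they intersect or a sturdy edge joins them. Also join them at cost $w_e$ for each fragile edge $e$ between them.
> 3. Add one terminal for each $q\in Q_c$ and two for $s$, all of weight 0. Join each terminal at cost 0 to the clusters containing its node.
> 4. Compute a Steiner tree by Fact 7, skipping $o$ if none exists. Let $X$ be the union of its clusters and $J$ the set of fragile edges it uses.
> 5. Set $\hat I(o)=Q_I\cup\delta^+(X)\cup(E^-\setminus J)$.
>
> Return the pair $(o,\hat I(o))$ of least MDL cost.

*Proof of Theorem 3.* Every cluster is connected by sturdy edges, and two clusters adjacent to the same terminal intersect. Hence $X$ contains $\{s\}\cup Q_c$ and is connected in $G-\hat I(o)$. No surviving edge leaves $X$, so $\mathcal S(\hat I(o))=X\cap V_D$. The solution is therefore feasible, and (2) gives

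$$\Lambda(o,\hat I(o))=\beta_o+f(X)+w(J).$$

Cut functions are subadditive, so $f(X)+w(J)$ is at most the weight of the Steiner tree.

Now let $(o,I^*)$ minimize $\Lambda$, with finite value $\Lambda^*$. The component $X^*$ of $s$ in $G-I^*$ lies in $W$. By (2),

$$f(X^*)+w(E^-\setminus I^*)\le\Lambda^*-\beta_o.$$

Fact 6 gives tree edges of total weight $O(\log n)f(X^*)$ that separate $X^*$ from $t$. Their sides $Y$ without $t$ cover $X^*$. Each such edge has weight $f(Y)$, which equals the sum of $f$ over the components of $H[Y]$. Thus $X^*$ is covered by clusters of total weight $O(\log n)f(X^*)$.

Assign each node of $X^*$ to one of these clusters that contains it. Map a spanning tree of $X^*$ in $G-I^*$ into the auxiliary graph by this assignment, and attach the terminals. The result is connected, and its edges cost at most $w(E^-\setminus I^*)$. The optimal Steiner tree therefore weighs $O(\log n)(\Lambda^*-\beta_o)$. Fact 7 and Lemma 1 give the claimed ratio. There are polynomially many clusters, so the running time is polynomial. ∎

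## IV. Related Work

**Network State Inference:** Adhikari et al. [14] gave a near-optimal MDL method for point probes. Rodríguez et al. [1] added connectivity probes and introduced the objective studied here.

**Connectivity-Preserving Cuts:** Duan and Xu [15] studied cuts that must keep given terminals connected. Duan et al. [3, Theorem 2.5] proved $c\log n$ hardness for the undirected edge version with many terminals, which Corollary 1 improves. They also mention polylogarithmic hardness, without proof. The proof of Theorem 3 applies to their problem, so no hardness factor can exceed $O(\log^2n)$.

Duan [4] gave an $O(\log n)$-approximation for three terminals by splitting the sides of Räcke tree edges into components, and suggested node-weighted Steiner trees for more terminals. Algorithm 1 carries out that suggestion and adds fragile edges and the MDL terms. Bentert et al. [16] study cuts with connectivity required on both sides. The feasibility question there is the problem in Fact 1.

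**Steiner Multicut:** Nagarajan and Ravi [17] gave an $O(\log n\log g)$-approximation and an $\Omega(\log g)$ lower bound from Set Cover. Mallek and Simonov [18] obtain single-logarithmic ratios on certain sparse graph classes. Corollary 1 shows that such a ratio is impossible on general graphs unless P = NP. We know of no earlier proof of a superlogarithmic lower bound.

**Proof Techniques:** Good sets are a weighted variant of sets with small bipartiteness ratio, as defined by Trevisan [19]. Hypercubes appear in the cut reductions of [2], and cuts in Cartesian powers are studied in [20]. Lemma 3 is in the spirit of derandomized graph products [21].

## V. Conclusions

For fixed sampling rates below one, the best polynomial-time ratio for NetPathState is $n^{1-o(1)}$ unless P = NP, and two supply nodes suffice for this hardness. When supply nodes are interchangeable, the ratio falls to $O(\log^2n)$ but cannot be $O(\log n)$. We have not determined the exact order in that case. It would also be of interest to prove Theorem 2 by a many-one reduction.
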